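# Supply Shrinking and Price Halving: The Revenue–Welfare Gap of Static Item Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who knows the buyers' valuations, posts one fixed price per good, and serves the buyers one at a time. There are $m$ goods with average supply $k$, and $M=mk$ units in all. For XoS valuations, Anshelevich and Sekar showed that the revenue can come within a factor $O(\log^2M)$ of the optimum welfare. Their prices are computed efficiently only when the arrival order comes from a short list or can be sampled.

We give a deterministic polynomial-time algorithm, using value, demand and XoS oracles, whose prices achieve the factor
$$\ln M+2\sqrt{\ln M}+O(\ln^{1/4}M)$$
under *every* arrival order. Against the welfare benchmark, both leading terms are optimal in the worst case. A second choice of prices gives $O(\log M)$ for revenue together with a constant factor for welfare.

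For subadditive valuations, a seller who may withhold goods can achieve $O(\log M\cdot\log\log\log m)$. These prices are computed efficiently for polynomially many or sampled arrival orders. For fully adversarial arrivals we prove that they exist.

## 1 Introduction

*Item pricing* is the most familiar way to sell. Each good carries one price, which is the same for every customer, and each customer takes her favorite bundle from whatever is still in stock. The seller controls neither the order in which customers come nor what they choose. We ask how much of the total value in the market such a seller can turn into revenue.

**Landscape of Sequential Pricing Results.** Balcan, Blum and Mansour [2] observed that a single submodular buyer can force a gap of $H_m\approx\ln m$ between welfare and revenue. They also proved an upper bound of $2^{O(\sqrt{\log M\log\log M})}$ for subadditive buyers, using a common price on all goods. A common price must lose $2^{\Omega(\sqrt{\log m})}$ even for known XoS valuations [4].

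Anshelevich and Sekar [1] used their item halving technique to price goods individually, and obtained $O(\log^2M)$ for known XoS valuations. To our knowledge this has remained the best bound. Their work leaves three questions. Is the second logarithm needed? Can prices that work for all arrival orders be found efficiently? Is a polylogarithmic factor possible for subadditive buyers? We answer all three.

**Revenue, Welfare, and the Benchmark.** As in [1, 2, 4], we compare revenue with the optimum welfare $SW(OPT)$. Our guarantees therefore also hold against the revenue of any individually rational mechanism. Our lower bounds concern this benchmark, and are not hardness results for approximating the best item prices.

### 1.1 Summary of Contributions

| Setting | Previous results | Our results |
|---|---|---|
| XoS, revenue | $O(\log^2M)$ [1] | $\ln M+2\sqrt{\ln M}+O(\ln^{1/4}M)$ |
| XoS, orders handled in poly-time | polynomially many, or sampled [1] | all |
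| XoS, lower bound for $k=1$ | $H_m$ [2] | $\ln m+2\sqrt{\ln m}-O(\log\log m)$ |
| XoS, {revenue, welfare} | $\{O(\log^2M),O(1)\}$ or $\{O(\log M),O(\log M)\}$, depending on the instance [1] | $\{O(\log M),56\}$ |
| Subadditive, revenue | $2^{O(\sqrt{\log M\log\log M})}$ [2] | $O(\log M\log\log\log m)$ |

*Table 1: Factors relative to $SW(OPT)$. The algorithm of [2] does not need to know the valuations. Our subadditive algorithm runs in polynomial time for polynomially many or sampled orders.*

#### Supply Shrinking: Tight Bounds for XoS Buyers

**(Centerpiece Result)** *For known XoS valuations with the standard oracles, we can compute item prices in polynomial time whose revenue is at least $SW(OPT)/((1+o(1))\ln M)$ under every arrival order and every way of breaking ties.*

*Features of the result.* To first order, a market of competing XoS buyers in adversarial order is no worse for the seller than a single buyer. Competition does cost an additive $2\sqrt{\ln M}$ in the worst case, and we identify this term from both sides. The seller puts her whole stock on sale, and the algorithm never simulates the market. The same method gives a bicriteria guarantee, and it extends to independent Bayesian buyers with bounded values.

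#### Price Halving: Subadditive Buyers

For subadditive valuations we simulate the market at successively halved prices, withdrawing the goods that sell out. This yields the factor $O(\log M\log\log\log m)$ in each of the three arrival models of [1], with an existence result in the fully adversarial model. The factor is asymptotically smaller than the one previously known for XoS buyers.

### 1.2 Related Work

The closest work is [1]. We adopt its model, its idea of charging welfare losses to revenue along a sequence of benchmarks, and its sampling method for random arrivals.

Our XoS prices combine two known ingredients. Cheung and Swamy [7] and Elbassioni, Fouz and Swamy [9] obtain revenue from dual prices of the welfare LP with reduced supplies, in models where the seller selects the allocation. Feldman, Gravin and Lucier [10] obtain welfare from sequential buyers by pricing each good according to its contribution to an allocation. Our contribution is to show that a scaled sum of these two prices, taken at *different* supply levels, guarantees revenue when buyers choose freely.

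For subadditive buyers, Dütting, Kesselheim and Lucier [8] obtain an $O(\log\log m)$ welfare guarantee. They also use scaled duals of a reduced-supply LP, and they introduce the idea of squaring marginal probabilities that we use in Section 5. A later result, which we know only from the account in [11] (reference 3 there), improves their factor to $O(\log\log\log m)$ and rules out a constant. We claim no priority for the triple logarithm in welfare, and our covering argument may overlap with that work. We prove in full the version that we need for revenue.

Scaling a price vector to convert utility into revenue appears in [2, 6]. Polylogarithmic revenue guarantees for subadditive buyers were known when prices may change between buyers, either against welfare [4] or against Bayesian revenue benchmarks [5]. All our prices are static and anonymous.

## 2 Model and Preliminaries

There are $N$ buyers and a set $\mathcal I$ of $m$ goods. Good $i$ has $k_i\ge1$ copies, and $M=\sum_ik_i=mk\ge2$. Buyer $j$ wants at most one copy of each good and has a monotone valuation $v_j:2^{\mathcal I}\to\mathbb R_{\ge0}$ with $v_j(\emptyset)=0$. Copies beyond the $N$th never sell, so we assume $k_i\le N$. For a vector $p$ we write $p(S)=\sum_{i\in S}p_i$. We write $H_n$ for the $n$th harmonic number.

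A valuation is *XoS* if it is a maximum of nonnegative additive functions, called clauses. It is *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. Monotone submodular valuations are XoS, and XoS valuations are subadditive.

A *value oracle* returns $v_j(S)$, and a *demand oracle* returns a maximizer of $v_j(S)-p(S)$. An *XoS oracle* returns, for a set $B$, a clause $a_{j,B}$ of $v_j$ with $a_{j,B}(B)=v_j(B)$. Polynomial time means polynomial in $N$, $m$ and the bit length of the values.

### 2.1 The Sequential Mechanism

The seller posts prices $p\ge0$. Buyers arrive in some order, and buyer $j$ takes a bundle $S_j$ maximizing $v_j(S)-p(S)$ among the goods in stock. An *outcome* is any allocation that can arise under some order and some way of breaking ties. Its revenue, welfare and surplus are
$$Rev=\sum_jp(S_j),\qquad SW=\sum_jv_j(S_j),\qquad Surp=SW-Rev\ge0 .$$

The model of [1] also lets the seller offer fewer than $k_i$ copies of good $i$. Our lower bounds allow this. Our XoS algorithms offer every copy, and our subadditive algorithm offers each good either in full or not at all.

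### 2.2 A Sufficient Condition for Revenue

For $y\in(0,1]$, let $F(y)$ be the value of the configuration LP with all supplies multiplied by $y$:
$$LP(y):\quad\max\sum_{j,B}v_j(B)x_{j,B}\quad\text{s.t.}\quad\sum_Bx_{j,B}\le1\ \ \forall j,\qquad\sum_j\sum_{B\ni i}x_{j,B}\le yk_i\ \ \forall i,\qquad x\ge0 .$$
By duality,
$$F(y)=\min\Big\{\sum_ju_j+y\sum_ik_i\lambda_i\ :\ u_j+\lambda(B)\ge v_j(B)\ \ \forall j,B;\ \ u,\lambda\ge0\Big\}.$$
Demand and value queries separate the dual. The ellipsoid method therefore finds an optimal dual solution, and an optimal primal solution of polynomial support, in polynomial time [3].

Let $V=F(1)\ge SW(OPT)$, and assume $V>0$. Every $v_j(B)$ is at most $V$, and a solution of $LP(y)$ puts total weight at most $yM$ on nonempty bundles. Hence
$$F(y)\le yMV.\tag{1}$$

**Definition 2.1.** For $0<z<y\le1$, let $D(y,z)=(1-z)F(y)-F(z)$. A price vector *charges* the pair $(y,z)$ if every outcome satisfies $(y/z-1)\,Rev\ge D(y,z)$.

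**Claim 2.2.** *Let $1=y_0>y_1>\dots>y_n>0$, and write $D_t=D(y_{t-1},y_t)$ and $e_t=y_{t-1}/y_t-1$. Let $\ell$ maximize $D_t/e_t$. If $p$ charges $(y_{\ell-1},y_\ell)$, then every outcome at $p$ satisfies*
$$Rev\ \ge\ V\cdot\frac{1-\sum_{t=1}^ny_t-My_n}{\sum_{t=1}^ne_t}.$$

*Proof.* Since $F(y_{t-1})\le V$,
$$F(y_{t-1})-F(y_t)\le D_t+y_tV.\tag{2}$$
Summing over $t$ and using (1) gives $\sum_tD_t\ge V(1-\sum_ty_t-My_n)$. Finally, $Rev\ge D_\ell/e_\ell\ge\sum_tD_t/\sum_te_t$. ∎

## 3 Revenue Maximization via Supply Shrinking for XoS Buyers

#### Challenges and Techniques

An early buyer may pay little for goods that are worth a great deal to a later buyer, who then switches to a cheap bundle. Item halving handles this over logarithmically many rounds. Each round gives up a fraction of the welfare proportional to the price level, so prices must be scaled down by a logarithm. This is the source of the second logarithm in [1].

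We shrink the supply only inside the LP. A primal solution at supply $y$ gives a lower bound on the buyers' surplus, apart from the value lost on sold-out goods. A dual solution at a smaller supply $z$ shows that buyers cannot have that much surplus unless they also pay. Our prices make each sold-out good cancel its own loss in this comparison. A step then gives up only a $z$ fraction of the welfare, and these fractions have a small sum.

### 3.1 Supply Shrinking Framework

> **Function $Prices(y,z)$**
>
> 1. Find an optimal solution $x$ of $LP(y)$. Set $w_i=\sum_j\sum_{B\ni i}x_{j,B}\,a_{j,B}(i)$.
> 2. Find an optimal dual solution $(u,\lambda)$ of $LP(z)$.
> 3. Return $p_i=\dfrac zy\Big(\lambda_i+\dfrac{w_i}{k_i}\Big)$.

> **Core Algorithm**
>
> 1. Set $h=\max\{2,\lceil\ln^{1/4}M\rceil\}$.
> 2. Let $1/y_0,1/y_1,\dots,1/y_n$ be the numbers $1$, $h^2$, and then $h^3s(s+1)$ for $s=1,\dots,\lceil\sqrt M\rceil$.
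> 3. Compute every $F(y_t)$, choose $\ell$ as in Claim 2.2, and return $Prices(y_{\ell-1},y_\ell)$.

**Theorem 3.1 (Main Result).** *Suppose the buyers have XoS valuations, given by value, demand and XoS oracles. The core algorithm runs in deterministic polynomial time, and every outcome at its prices has revenue at least $SW(OPT)/\rho(M)$, where*
$$\rho(M)=\frac{\ln M+h^2+2h}{1-h^{-2}-2h^{-3}}=\ln M+2\sqrt{\ln M}+O(\ln^{1/4}M).$$

#### Proof of Theorem 3.1

The main step is the following lemma. Part (b) is needed only for the bicriteria result.

**Lemma 3.2.** *Let the valuations be XoS, let $0<z<y\le1$, let $p=Prices(y,z)$, and let $\Lambda=\sum_ik_i\lambda_i$. Then:*

*(a) $p$ charges $(y,z)$;*

*(b) every outcome at $p$ satisfies $(y/z)\,SW\ge(1-z)F(y)-z\Lambda$.*

*Proof.* Fix an outcome. Let $n_i$ be the number of copies of good $i$ that are sold, and let $T=\{i:n_i=k_i\}$. By construction,
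$$\sum_iw_i=F(y),\qquad y\sum_ik_ip_i=z\big(\Lambda+F(y)\big),\qquad\sum_ju_j+z\Lambda=F(z).$$

For every $B$, the bundle $B\setminus T$ is available to buyer $j$. Her utility is therefore at least $a_{j,B}(B\setminus T)-p(B)$. Her utility is also nonnegative, so we may combine these bounds with the weights $x_{j,B}$, whose sum is at most one. Summing over buyers and using the supply constraints of $LP(y)$,
$$Surp\ \ge\ F(y)-w(T)-y\sum_ik_ip_i\ =\ (1-z)F(y)-z\Lambda-w(T).\tag{3}$$

Next, the definition of $p$ and dual feasibility give
$$\frac yz\,Rev=\sum_in_i\Big(\lambda_i+\frac{w_i}{k_i}\Big)\ \ge\ \sum_j\lambda(S_j)+w(T)\ \ge\ SW-\sum_ju_j+w(T).\tag{4}$$
Substitute $SW=Rev+Surp$ and apply (3). The terms $w(T)$ cancel, leaving
$$\Big(\frac yz-1\Big)Rev\ \ge\ (1-z)F(y)-z\Lambda-\sum_ju_j\ =\ D(y,z).$$
This proves (a).

The first inequality in (4) also shows $(y/z)Rev\ge w(T)$. Hence $(y/z)SW\ge Surp+w(T)$, and (3) gives (b). ∎

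#### Wrapping up the Proof

By Lemma 3.2(a), it remains to evaluate the bound of Claim 2.2. Since $\sum_{s\ge1}1/(s(s+1))=1$,
$$\sum_{t=1}^ny_t\le h^{-2}+h^{-3},\qquad My_n\le h^{-3}.$$
Using $H_r\le1+\ln r$ and $\lceil\sqrt M\rceil-1<\sqrt M$,
$$\sum_{t=1}^ne_t=(h^2-1)+(2h-1)+\sum_{s=1}^{\lceil\sqrt M\rceil-1}\frac2s\ \le\ h^2+2h+\ln M .$$
Thus $Rev\ge V/\rho(M)\ge SW(OPT)/\rho(M)$.

With $L=\ln M$, the numerator of $\rho(M)$ is $L+\sqrt L+O(L^{1/4})$. The denominator is at least $1/2$, and its reciprocal is $1+L^{-1/2}+O(L^{-3/4})$. Multiplying gives the stated expansion. The algorithm solves $O(\sqrt M)$ linear programs, and $M\le Nm$. ∎

### 3.2 Bicriteria Approximations

The bicriteria theorem of [1] gives either constant-factor welfare or logarithmic-factor revenue, depending on the instance. A geometric sequence of supplies gives both at once.

**Theorem 3.3.** *Under the assumptions of Theorem 3.1, we can compute in polynomial time prices at which every outcome satisfies*
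$$Rev\ge\frac{SW(OPT)}{56\lceil\log_8(8M)\rceil}\qquad\text{and}\qquad SW\ge\frac{SW(OPT)}{56}.$$

### 3.3 Bayesian Buyers

**Theorem 3.4.** *Suppose the XoS valuations are drawn independently from explicitly listed finite distributions, with the three oracles for each listed valuation. Suppose we are given $\kappa\ge1$ such that every listed valuation has $v(\mathcal I)\le\kappa\,\mathbb E[SW(OPT)]$. In time polynomial in the input size and $\kappa$, we can compute prices with*
$$\mathbb E[Rev]\ge\mathbb E[SW(OPT)]/\rho(\kappa M).$$
*This holds for every order fixed independently of the valuations, provided that no buyer's tie-breaking depends on later buyers' valuations.*

A loss of $\ln\kappa$ is unavoidable. One buyer whose value for one good lies in $\{1,\dots,n\}$, with $\Pr[v\ge s]=1/s$, has expected value $H_n$ and yields revenue at most $1$. Both theorems are proved in Appendix A.

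## 4 Matching Lower Bounds

The first bound below extends the harmonic example of [2] to all supplies. The second shows that the term $2\sqrt{\ln M}$ in Theorem 3.1 is necessary.

**Theorem 4.1.** *The following hold even if the seller may limit supplies and break the buyers' ties.*

1. *For all integers $m,k\ge1$, there are submodular buyers for $m$ goods with $k$ copies each, and a fixed arrival order, such that all prices give $Rev\le SW(OPT)/\ln(mk)$ (for $mk\ge2$).*
2. *For $k=1$ and all large $m$, there are two XoS buyers such that, for any prices, one of the two arrival orders gives*
$$Rev\le\frac{SW(OPT)}{\ln m+2\sqrt{\ln m}-O(\log\log m)}.$$

In the second instance, one buyer chooses between a harmonic valuation and an additive clause of total value $W$. At a price of $t/m$ per good, the other buyer first removes about a $1/t$ fraction of the goods. The additive clause then offers utility about $W-W/t-t\le W-2\sqrt W$. So $W$ can exceed the harmonic value by about $2\sqrt W$ without earning the seller more. Appendix B gives the proof for arbitrary prices.

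## 5 Price Halving Applied to Subadditive Buyers

Without clauses, we cannot split the loss from sold-out goods among those goods as we did in (3). Instead, we find the goods that sell out by simulation and withdraw them. Set
$$d=\lceil\log_2\log_2\log_2(4m)\rceil,\qquad\gamma=\lceil\log_2(16(d+1)M)\rceil,\qquad\alpha=16(d+1)\gamma .$$
Thus $\alpha=O(\log M\log\log\log m)$, where the last factor is read as at least $1$. An *offer* is a set of goods, each in full supply, together with their prices.

**Theorem 5.1.** *Suppose the buyers have subadditive valuations, given by value and demand oracles. In parts 1 and 2, buyers break ties as their demand oracles do.*

1. *Given a set $\Pi$ of orders, we can deterministically compute an offer with $Rev\ge SW(OPT)/\alpha$ for every order in $\Pi$, in time polynomial in the input size and $|\Pi|$.*
2. *Given samples from a distribution over orders, we can compute an offer that, with probability at least $1-\delta$, has expected revenue at least $SW(OPT)/(2\alpha)$. The time is polynomial in the input size and $\log(1/\delta)$.*
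3. *There exists an offer all of whose outcomes have $Rev\ge SW(OPT)/\alpha$.*

As in [1], the algorithm uses a function $\Gamma$ that selects one outcome of each simulated offer. It is arbitrary until Section 5.3. Let
$$b=\frac{V}{16(d+1)}.$$
The algorithm *halts*, returning the current offer, as soon as a selected outcome has revenue at least $b/\gamma=V/\alpha$. We describe polynomially many simulations and prove that it halts during one of them.

### 5.1 Halving Prices and Withdrawing Goods

Fix an optimal solution $x$ of $LP(1)$, and define
$$g(X)=\sum_{j,B}x_{j,B}\,v_j(B\cap X).$$
The function $g$ is monotone and subadditive, with $g(\emptyset)=0$ and $g(\mathcal I)=V$. Call a pair $(c,T)$, with $c\in\mathbb R_{\ge0}^m$ and $T\subseteq\mathcal I$, a *certificate* if
$$c(T)\le b/2\qquad\text{and}\qquad g(X\setminus T)\le c(X)+2b\quad\text{for all }X\subseteq\mathcal I.\tag{5}$$

> **Function $Halve(c)$**
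>
> 1. Set $r_i=c_i/k_i+b/M$ and $U_\gamma=\mathcal I$.
> 2. For $t=\gamma-1,\dots,0$: simulate the offer of $U_{t+1}$ at prices $2^tr$, and let $U_t$ consist of the goods of $U_{t+1}$ that do not sell out.
> 3. Return $T=\mathcal I\setminus U_0$.

**Lemma 5.2.** *If the algorithm does not halt during $Halve(c)$, then $(c,T)$ is a certificate.*

*Proof.* Define $\Phi_t=\sum_j\max_{S\subseteq U_t}\big(v_j(S)-2^tr(S)\big)$. Since $2^\gamma r_i\ge V$ for every $i$, we have $\Phi_\gamma=0$.

Let $Rev_t<b/\gamma$ and $Surp_t$ refer to the outcome selected in step $t$. Every buyer found all of $U_t$ in stock, so $\Phi_t\le Surp_t$. All purchases lie in $U_{t+1}$, so
$$Surp_t-Rev_t=\sum_j\big(v_j(S_j)-2^{t+1}r(S_j)\big)\le\Phi_{t+1}.$$
Hence $\Phi_t\le\Phi_{t+1}+b/\gamma$, and so $\Phi_0\le b$. Each set $(B\cap X)\setminus T$ lies in $U_0$. The constraints of $LP(1)$ therefore give
$$g(X\setminus T)\le\Phi_0+\sum_{j,B}x_{j,B}\,r(B\cap X)\le b+\sum_{i\in X}k_ir_i\le c(X)+2b .$$

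A good $i$ that sells out in step $t$ earns at least $2^tc_i$ in that step. Since $\gamma\ge4$, we get $c(T)\le\sum_t2^{-t}Rev_t\le2b/\gamma\le b/2$. ∎

A standard multiplicative weights argument now controls how often each good is withdrawn. Let $K=\lceil24m\ln(2m)\rceil$.

**Lemma 5.3.** *Let $q\in[\frac1{4m},1]^m$. With $K$ calls to $Halve$, the algorithm either halts or finds a list of $K$ certificates such that:*

- *each $(c,T)$ in the list has $\sum_iq_ic_i=b$;*
- *each good $i$ belongs to $T$ in at most a $q_i$ fraction of the list.*

We call this a *$q$-list*.

*Proof.* Let $\varepsilon=1/(4m)$, and start with weights $\omega_i=1$. In each iteration, let $\Omega=\sum_i\omega_i$, set $c_i=b\omega_i/(q_i\Omega)$, and compute $T=Halve(c)$. Then multiply $\omega_i$ by $1+\varepsilon/q_i$ for each $i\in T$. The first property holds by construction.

An iteration increases $\Omega$ by $\varepsilon\Omega\,c(T)/b\le\varepsilon\Omega/2$. The final total weight is thus at most $me^{\varepsilon K/2}$. Suppose good $i$ is withdrawn $f_i$ times. Since $1+s\ge2^s$ on $[0,1]$, its final weight is at least $2^{\varepsilon f_i/q_i}$. Therefore
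$$\frac{f_i}{q_iK}\le\frac1{\ln2}\Big(\frac12+\frac{\ln m}{\varepsilon K}\Big)\le\frac{2}{3\ln2}<1.\qquad∎$$

### 5.2 Covering the Goods

For $\ell=0,\dots,2^d$, let $\sigma_\ell=\max\{2^{-2^\ell},1/(4m)\}$. Then
$$\sigma_0=\tfrac12,\qquad\sigma_\ell^2\le\sigma_{\ell+1},\qquad\sigma_{2^d}=\tfrac1{4m}.$$
The algorithm runs a binary search over these levels for all goods in parallel.

> **Subadditive Algorithm**
>
> 1. Give every good the interval $[lo_i,hi_i]=[0,2^d]$.
> 2. For $s=1,\dots,d$:
>    - Let $mid_i=(lo_i+hi_i)/2$ and $q^{(s)}_i=\sigma_{mid_i}$. Compute a $q^{(s)}$-list.
>    - Let $\bar c_s$ be the average of the vectors $c$ in the list. Choose a member $(c_s,T_s)$ minimizing $\bar c_s(T_s)$.
>    - Set $lo_i=mid_i$ for $i\in T_s$, and $hi_i=mid_i$ for $i\notin T_s$.
> 3. Compute a $q^{(d+1)}$-list, where $q^{(d+1)}_i=\sigma_{lo_i}$.

**Lemma 5.4.** *For every $\Gamma$, the algorithm halts during one of its simulations.*

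*Proof.* Suppose not. Then all $d+1$ lists are completed. From now on $lo_i$ and $hi_i$ denote the final values, so $hi_i=lo_i+1$. Averaging over list $s$ shows that
$$\bar c_s(T_s)\le\sum_iq^{(s)}_i\,\bar c_{s,i}=b.$$

For the analysis, draw a uniformly random member $(c'_s,T'_s)$ of each list $s=1,\dots,d+1$, independently. Define
$$Y=\mathcal I\setminus\bigcup_{s=1}^d(T_s\setminus T'_s),\qquad Z=Y\cap T'_{d+1}.$$
If $lo_i>0$, then some round $s$ had $i\in T_s$ and $q^{(s)}_i=\sigma_{lo_i}$. In that case $i\in Y$ requires $i\in T'_s$, which has probability at most $\sigma_{lo_i}$. If $lo_i=0$, then $2\sigma_{lo_i}=1$. Since $Y$ is independent of the last draw, in both cases
$$\Pr[i\in Y]\le2\sigma_{lo_i},\qquad\Pr[i\in Z]\le2\sigma_{lo_i}^2\le2\sigma_{hi_i}.\tag{6}$$

Let $I_s$ be the set of goods whose $hi_i$ was last changed in round $s$, and let $I_0$ be the set of goods whose $hi_i$ never changed. The following sets cover $\mathcal I$. We bound their values using (5) and (6).

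1. *The sets $T_s\setminus T'_s$, for $1\le s\le d$.* Here $\mathbb E\,g(T_s\setminus T'_s)\le\bar c_s(T_s)+2b\le3b$.
2. *The set $Y\setminus T'_{d+1}$.* By independence, $\mathbb E\,c'_{d+1}(Y)\le2b$. Hence $\mathbb E\,g(Y\setminus T'_{d+1})\le4b$.
3. *The sets $Z\cap I_s$, for $1\le s\le d$.* Every $i\in I_s$ has $i\notin T_s$ and $\sigma_{hi_i}=q^{(s)}_i$. Hence $\mathbb E\,g(Z\cap I_s)\le\mathbb E\,c_s(Z\cap I_s)+2b\le4b$.
4. *The set $Z\cap I_0$.* It is nonempty with probability at most $2m\sigma_{2^d}=1/2$. Hence $\mathbb E\,g(Z\cap I_0)\le V/2$.

Subadditivity of $g$ now gives $V\le(7d+4)b+V/2<V$, a contradiction. ∎

### 5.3 Applying the Framework to the Arrival Models

*Proof of Theorem 5.1.* The algorithm simulates at most $J=(d+1)K\gamma$ offers, and all numbers involved have polynomial bit length. By Lemma 5.4, it returns an offer whose selected outcome has revenue at least $V/\alpha\ge SW(OPT)/\alpha$.

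For part 1, let $\Gamma$ select the outcome of least revenue among the orders in $\Pi$. For part 3, let it select the outcome of least revenue among all outcomes.

For part 2, we follow [1]. Each call to $\Gamma$ draws $\lceil\log_2(J/\delta)\rceil$ fresh orders and selects the outcome of least revenue among them. By Markov's inequality, this revenue exceeds twice the offer's expected revenue with probability at most $\delta/J$. A union bound over the calls completes the proof. ∎

## 6 Conclusion and Open Questions

For known XoS buyers in adversarial order, the worst-case ratio between optimum welfare and item pricing revenue over markets with $M$ units is $\ln M+(2+o(1))\sqrt{\ln M}$. Prices attaining it can be read from two linear programs.

Two questions remain for subadditive buyers. Can the factor $\log\log\log m$ be removed? Can a polylogarithmic guarantee for fully adversarial arrivals be obtained in polynomial time? It would also be interesting to find the second-order term for XoS buyers when the seller knows the arrival order, since our lower bound for that term chooses the order after seeing the prices.

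## Appendix A: Proofs from Section 3

#### Proof of Theorem 3.3

Let $n=\lceil\log_8(8M)\rceil$ and $y_t=8^{-t}$. For $1\le t\le n+1$, let $D_t=D(y_{t-1},y_t)$ and $p^{(t)}=Prices(y_{t-1},y_t)$. By Lemma 3.2(a), every outcome at $p^{(t)}$ has $Rev\ge D_t/7$.

**Case I: some $D_t\ge V/8$.** Return $p^{(t)}$. Then $SW\ge Rev\ge V/56$.

**Case II: every $D_t<V/8$.** By (1) and (2),
$$\sum_{t\le n}D_t\ge\Big(1-\frac17-\frac18\Big)V>\frac V8.$$
Let $t\le n$ be the first index with $D_t\ge V/(8n)$, and return $p^{(t)}$. Its revenue is at least $V/(56n)$.

To bound the welfare, sum (2) over the earlier indices:
$$F(y_{t-1})\ge V-\frac V8-\frac V7=\frac{41}{56}V .$$
Put $z=y_t$. The optimal dual solution of $LP(z)$ is feasible for the dual of $LP(z/8)$, so $F(z/8)\le F(z)-\frac78z\Lambda$. Using (2) again,
$$z\Lambda\le\frac87\big(D_{t+1}+y_{t+1}V\big)\le\frac87\Big(\frac18+\frac1{64}\Big)V=\frac9{56}V .$$
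Lemma 3.2(b) now gives $8\,SW\ge\big(\frac78\cdot\frac{41}{56}-\frac9{56}\big)V>V/7$. ∎

#### Proof of Theorem 3.4

Give the LP a variable $x_{j,v,B}$ for each buyer $j$, listed valuation $v$ and bundle $B$. Replace the buyer constraints by $\sum_Bx_{j,v,B}\le\Pr[v_j=v]$. The dual objective becomes $\sum_j\mathbb E[u_{j,v_j}]+y\sum_ik_i\lambda_i$. We have $F(1)\ge\mathbb E[SW(OPT)]$, and (1) holds with $\kappa M$ in place of $M$. Define $w$ and the prices as before, summing also over $v$.

Let $T_j$ be the set of goods sold out when buyer $j$ arrives. It is independent of $v_j$, so her expected utility is at least
$$\sum_{v,B}x_{j,v,B}\Big(\sum_{i\in B}\Pr[i\notin T_j]\,a_{j,v,B}(i)-p(B)\Big).$$
Since $T_j\subseteq T$ and clauses are nonnegative, we may replace $T_j$ by $T$. Summing over $j$ gives (3) in expectation. Inequality (4) holds for each realization, with $u_{j,v_j}$ in place of $u_j$. Thus Lemma 3.2(a) holds for expected revenue. Running the core algorithm with $\kappa M$ in place of $M$ completes the proof. ∎

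## Appendix B: Proof of Theorem 4.1

We treat a good that is not offered as having infinite price. We repeatedly use two facts about an optimal bundle. A purchased good costs at most its marginal value to the bundle. An available good that is not purchased costs at least the value it would add.

#### Part 1

There are $k$ buyers. Buyer 1 has $v_1(S)=H_{|S|}$ and arrives first. Each buyer $j\ge2$ is additive, with value $1/(jm)$ per good. Since $H_n>\ln n+1/2$,
$$SW(OPT)=H_m+H_k-1>\ln(mk).$$

Let $S$ be the bundle of buyer 1. Every good outside $S$ costs at least $1/m$, so nobody buys it. A good in $S$ that sells once earns at most $1/|S|$. A good that sells $n\ge2$ times has a purchaser of index at least $n$, so it earns at most $n/(nm)\le1/|S|$. The total revenue is at most $1$.

#### Part 2

Let $L=\ln m$, and set
$$\ell=\lfloor m/L^2\rfloor,\qquad W=\big(1+\sqrt{H_\ell-1}\big)^2,\qquad\eta=\ell W/m .$$
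Then $W=L+2\sqrt L-O(\log L)$ and $\eta=O(1/L)$. Take $m$ large enough that $\eta+W/m<1$. The two valuations are
$$v_1(S)=\max\Big\{H_{\min(|S|,\ell)},\ \frac{W|S|}m\Big\},\qquad v_2(S)=\sum_{s=1}^{|S|}\min\Big\{\frac1s,\frac Wm\Big\}.$$
The second is submodular, and the first is a maximum of two submodular valuations, so both are XoS. We have $SW(OPT)\ge W$ and $W/(1+\eta)=W-O(1)$. It therefore suffices to find, for any prices, an order in which every outcome has revenue at most $1+\eta$.

Call a good *cheap* if it costs at most $W/m$. Buyer 2 buys only cheap goods and always pays at most $1$. Consider the bundles she might choose if she arrived first.

**Case I: each such bundle leaves at least $\ell$ cheap goods.** Send buyer 2 first, and suppose she buys $s$ goods. Every remaining good costs at least $\min\{1/(s+1),W/m\}$. By the AM–GM inequality,
$$(m-s)\Big(\frac Wm-\frac1{s+1}\Big)=W+1+\frac Wm-\frac{(s+1)W}m-\frac{m+1}{s+1}\le(\sqrt W-1)^2+\frac Wm .$$
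Hence every remaining bundle $S$ satisfies
$$\frac{W|S|}m-p(S)\le H_\ell-1+\frac Wm<H_\ell-\eta .$$
Buyer 1 can obtain utility at least $H_\ell-\eta$ by taking $\ell$ cheap goods. Her chosen bundle therefore takes its value from the harmonic term, and is worth at most $H_\ell$. So she pays at most $\eta$, and the revenue is at most $1+\eta$.

**Case II: some such bundle leaves fewer than $\ell$ cheap goods.** Then all cheap goods together cost at most $1+\eta$. Send buyer 1 first. If she buys only cheap goods, the revenue is at most $1+\eta$.

Otherwise her bundle $S$ contains a good whose marginal value exceeds $W/m$. This is impossible if $v_1(S)=W|S|/m$, so $v_1(S)=H_{\min(|S|,\ell)}$. Every good of $S$ then has marginal value at most $1/|S|$, and she pays at most $1$. She has also taken every cheap good, since otherwise exchanging a good that is not cheap for a cheap one would raise her utility. Buyer 2 therefore buys nothing, and the revenue is at most $1$. ∎
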